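# On the limits of tail transport between stick-breaking processes: An integral test and a detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Transport maps have recently been used to carry tail behavior from one Pitman–Yor process to another. We determine how accurate such a transfer can be in a larger class. We consider stick-breaking processes with a common non-atomic centering of unbounded support and independent $\mathsf{Be}(a_j,b_j)$ sticks, where $(a_j,b_j/j)$ approaches $(\beta(1-\sigma),\beta\sigma)$ with square-summable errors and $0<\sigma<1$. Pitman–Yor processes have $\beta=1$. Take two such processes with the same $\sigma$ and different $\beta$, let $\bar G_0$ be the tail of the centering, and let $h$ be nonincreasing. We prove that a coupling can make their tails proportional, up to an error $O(\exp[-h\{\bar G_0(x)\}])$, if and only if $\int_0^1 t\,h(t)\,\mathrm dt<\infty$. When the integral converges, the coupling can be taken to be a map. The same mechanism gives a statistical threshold: $n$ exceedances of a level $x_n$ asymptotically separate the two priors if $\bar G_0(x_n)^2\log n\to\infty$, and cannot distinguish them if $\bar G_0(x_n)^2\log n\to0$.

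**Keywords** Coupling, Integral test, Pitman–Yor process, Poisson approximation, Stick-breaking, Threshold exceedances

## 1 Introduction

Classical results on the tails of random probability measures are read off from a subordinator (Doss and Sellke 1982; Palacios et al. 2025). Gil-Leyva et al. (2026) proposed another route: transport the measure of interest to one whose tail is understood. Their Proposition 2 bounds the tail of a Pitman–Yor process by the tails of processes with nearby precision. Their Proposition 3 makes two Pitman–Yor tails *exactly* proportional beyond a random level. They ask whether maps of this kind can reach general stick-breaking processes.

In this paper, we answer that question for beta stick-breaking processes with power-law weights, by finding the best accuracy that any coupling can achieve. Exact proportionality to a Pitman–Yor tail fails as soon as the sticks are asymptotically more, or less, concentrated than Pitman–Yor sticks. Yet the error can be made far smaller than every power of the tail. An integral test separates the attainable errors from the unattainable ones.

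Two earlier lines of work are close to ours. Pitman and Yor (1997) showed that changing the precision is an absolutely continuous change of law when the discount is positive. This explains why exact couplings exist within their family. Kallenberg (1974) compared processes with exchangeable increments to Lévy processes in order to transfer growth rates at the origin, and so the idea of studying such tails by coupling goes back to him. To our knowledge, no lower bound valid for all couplings, and no optimal accuracy, was known for this problem.

### 1.1 Background on beta stick-breaking processes

Throughout, $P_0$ is a non-atomic distribution on $\mathbb R_+$ with $\bar G_0(x)=P_0\{(x,\infty)\}>0$ for all $x$. Following Ishwaran and James (2001), let

$$
P=\sum_{j=1}^\infty\pi_j\delta_{\xi_j},\qquad \pi_j=\nu_j\prod_{i<j}(1-\nu_i),\qquad \nu_j\sim\mathsf{Be}(a_j,b_j),\qquad \xi_j\sim P_0, \tag{1.1}
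$$

with all the $\nu_j$ and $\xi_j$ independent. For $0<\sigma<1$ and $\beta>0$, we write $P\in\mathrm{SB}(\sigma,\beta,P_0)$ if

$$
\sum_{j=1}^\infty\Big[\{a_j-\beta(1-\sigma)\}^2+(b_j/j-\beta\sigma)^2\Big]<\infty. \tag{1.2}
$$

We call $\sigma$ the discount and $\beta$ the stick concentration. Every process with $\mathsf{Be}(a,b+cj)$ sticks and $c>0$ is covered, with $\beta=a+c$ and $\sigma=c/(a+c)$. A useful parametrization is

$$
\nu_j\sim\mathsf{Be}\big(\beta(1-\sigma),\,\beta(\theta+j\sigma)\big),\qquad\theta>-\sigma. \tag{1.3}
$$

For $\beta=1$ this is the Pitman–Yor process $\mathrm{PYP}(\sigma,\theta,P_0)$. Changing $\beta$ in (1.3) leaves every expected weight $\mathrm E(\pi_j)$ unchanged.

### 1.2 Preview of the main results

Let $P$ follow (1.3) with $\beta\ne1$, and let $\bar G(x)=P\{(x,\infty)\}$. Our results imply that $P$ can be coupled with a Pitman–Yor process with centering $P_0$ and tail $\bar H$ so that

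$$
\bar G(x)=\kappa\bar H(x)+O\left(\exp\left\{-\frac1{\bar G_0(x)^2\,|\log\bar G_0(x)|^{r}}\right\}\right)\quad\text{a.s.}, \tag{1.4}
$$

for some random $\kappa\in(0,\infty)$, if and only if $r>1$. The boundary does not depend on $\sigma$, on $\theta$, or on how far $\beta$ is from $1$.

The square in (1.4) has an informal explanation. Looking beyond $x$ retains each atom with probability $t=\bar G_0(x)$. The retained weights are nearly Poisson, and $\beta$ survives only as a relative change of order $t$ in the variance of their counts. Each logarithmic scale of weight sizes therefore carries information of order $t^2$ about $\beta$. Knowing the tail up to an error $e^{-h}$ reveals about $h$ scales, so the relevant quantity is $t^2h$.

### 1.3 On couplings and notation

A coupling of two random measures is any joint law with the given marginals. It need not respect the labels or the locations of the atoms. We write $|\mu|$ for the variation of a signed measure, $d_{\rm TV}\in[0,1]$ for total variation distance, and $\Pi_\mu$ for the law of a Poisson process with intensity $\mu$. In almost sure statements, the constant in $O(\cdot)$ may be random. Objects attached to a second process $\tilde P$ carry a tilde, except for its tail, which is $\bar H$.

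### 1.4 Outline

Section 2 compares the thinned weights with a Poisson process. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Poisson-type representations and bounds

### 2.1 Logarithmic coordinates for the weights

Let $P\in\mathrm{SB}(\sigma,\beta,P_0)$, and set

$$
a=\beta(1-\sigma),\qquad\rho=\frac{1-\sigma}\sigma,\qquad Y_j=\frac{j\nu_j}{\rho(1-\nu_j)},\qquad U_j=\bar G_0(\xi_j).
$$

The $U_j$ are independent and uniform. Almost surely none of them is a level at which $\bar G_0$ is flat. Thus $U_j$ determines $\xi_j$, and $\xi_j>x$ if and only if $U_j<\bar G_0(x)$.

Let $\mathbb Q$ be the law under which the $Y_j$ are instead independent gamma variables with shape $a$ and rate $a$, the atoms being unchanged. Define

$$
\eta_i=\log\Big(1+\frac{\rho Y_i}i\Big)-\rho\log\frac i{i-1},\qquad D_j=-\sigma\sum_{i>j}\eta_i,\qquad V_j=\log\mathrm E_{\mathbb Q}(Y_1^\sigma)-\sigma\log Y_j .
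$$

**Proposition 1 (Representation)** *The law of $(Y_j,\xi_j)_{j\ge1}$ is equivalent to $\mathbb Q$. There is a random variable $W\in(0,\infty)$ such that, almost surely,*

$$
\pi_j=We^{-X_j/\sigma},\qquad X_j=\log j+V_j+D_j,\qquad j\ge1. \tag{2.1}
$$

Up to the factor $W$, the measure $P$ is therefore encoded by the point process $N=\sum_j\delta_{(U_j,X_j)}$. Its right tail corresponds to small $U_j$, and its small weights to large $X_j$.

### 2.2 Thinned weights

Given a nonincreasing $\tau:[0,\infty)\to[0,1]$, put

$$
A_m=\{(u,x):x\ge m,\ 0<u<\tau(x)\},\qquad m=0,1,\dots
$$

An event for point configurations is called *remote* if, for every $m$, it depends only on the restriction to $A_m$.

**Proposition 2 (Poisson approximation)** *If $\int_0^\infty\tau(x)^2\,\mathrm dx<\infty$, then $N$ and the Poisson process with intensity $e^x\,\mathrm du\,\mathrm dx$ give the same probability to every remote event.*

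For sums of independent one-point processes, total variation bounds are available from Barbour (1988) and Roos (2017, Proposition 3.1). The latter gives a multiple of the trace of a Gram matrix, which in our setting is finite only when $\int\tau<\infty$. To reach $\int\tau^2<\infty$, Lemma 3 works with the Hilbert–Schmidt norm of that matrix. We must also handle the dependence caused by the $D_j$.

The next result identifies what thinning leaves of $\beta$. Let $\mathcal G$ be the class of smooth $g:\mathbb R\to\mathbb R$ that vanish near $+\infty$ and are constant near $-\infty$. For $g\in\mathcal G$, put $I_r(g)=\int g(x)^re^x\,\mathrm dx$ and

$$
N_g(t,k)=\sum_j\mathbb 1_{\{U_j<t\}}\,g(X_j-k),\qquad S_g(t,k)=e^{-k/2}\{N_g(t,k)-te^kI_1(g)\}.
$$

With $\varphi(x)=\mathrm E_{\mathbb Q}\,g(x+V_1)$, define

$$
\Theta_\beta(g)=\Big(\frac1\beta-1\Big)\int\varphi(x)^2e^x\,\mathrm dx. \tag{2.2}
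$$

**Proposition 3 (Excess variance)** *Let $g\in\mathcal G$.*

(a) *$\mathrm E_{\mathbb Q}|S_g(t,k)|$ is bounded over $t\in[0,1]$ and real $k\ge0$.*

(b) *Uniformly over $m\ge1$ and deterministic $t_1,\dots,t_m\in[0,1]$,*

$$
\sum_{k=1}^m\{S_g(t_k,k)^2-t_kI_2(g)\}=\Theta_\beta(g)\sum_{k=1}^mt_k^2+O_{\mathbb P}\Big\{\Big(1+\sum_{k=1}^mt_k^2\Big)^{1/2}\Big\}.
$$

(c) *For fixed $\sigma$ and $\beta\neq\tilde\beta$, some $g\in\mathcal G$ satisfies $\Theta_\beta(g)\ne\Theta_{\tilde\beta}(g)$.*

The term $t_kI_2(g)$ is the Poisson variance. The excess (2.2) vanishes at $\beta=1$, in agreement with the description of Pitman–Yor weights by the jumps of a stable subordinator.

## 3 Statement of main results

### 3.1 Right tail

**Theorem 1 (Integral test for tail transport)** *Let $P\in\mathrm{SB}(\sigma,\beta,P_0)$ and $\tilde P\in\mathrm{SB}(\sigma,\tilde\beta,P_0)$ have tails $\bar G$ and $\bar H$. Let $h:(0,1]\to[0,\infty)$ be nonincreasing.*

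(a) *If $\int_0^1t\,h(t)\,\mathrm dt<\infty$, there are a measurable map $T$ with $T(P)\overset d=\tilde P$ and a random variable $\kappa\in(0,\infty)$ such that*

$$
|P-\kappa\,T(P)|\{(x,\infty)\}=O\big(\exp[-h\{\bar G_0(x)\}]\big),\qquad x\to\infty,\quad\text{a.s.}
$$

(b) *If $\int_0^1t\,h(t)\,\mathrm dt=\infty$ and $\beta\ne\tilde\beta$, then under every coupling of $P$ and $\tilde P$, almost surely,*

$$
\limsup_{x\to\infty}\ |\bar G(x)-c\bar H(x)|\,\exp[h\{\bar G_0(x)\}]=\infty\qquad\text{for all }c\in(0,\infty).
$$

Part (a) controls all Borel subsets of $(x,\infty)$ at once. Part (b) shows that even the tail functions cannot be matched, and even when $c$ is chosen after seeing both measures.

The first corollary says exactly when, within our class, the couplings of Gil-Leyva et al. (2026, Proposition 3) have an analogue.

**Corollary 1 (Exact proportionality)** *Let $P$ and $\tilde P$ be as in Theorem 1. If $\beta=\tilde\beta$, some coupling makes $\bar G/\bar H$ eventually constant, almost surely. If $\beta\ne\tilde\beta$, this event has probability zero under every coupling.*

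The second shows that tuning the Pitman–Yor parameters does not help.

**Corollary 2 (Distance to the Pitman–Yor family)** *Let $P\in\mathrm{SB}(\sigma,\beta,P_0)$ with $\beta\ne1$, and let $h$ be as in Theorem 1. Then $P$ can be coupled with some Pitman–Yor process with centering $P_0$ and tail $\bar H$ so that*

$$
\bar G(x)=\kappa\bar H(x)+O\big(\exp[-h\{\bar G_0(x)\}]\big)\quad\text{a.s.},
$$

*for a random $\kappa\in(0,\infty)$, if and only if $\int_0^1t\,h(t)\,\mathrm dt<\infty$.*

### 3.2 Threshold exceedances

Let $\mathbb M_{n,x}$ be the marginal law of $n$ observations that, given $P$, are independent draws from $P_x=P\{\,\cdot\mid(x,\infty)\}$. Thus $\mathbb M_{n,x}$ is the prior predictive law of $n$ exceedances of the level $x$.

**Theorem 2 (Detection threshold)** *Let $P\in\mathrm{SB}(\sigma,\beta,P_0)$ and $\tilde P\in\mathrm{SB}(\sigma,\tilde\beta,P_0)$, with $\beta\ne\tilde\beta$. For deterministic levels $x_n\ge0$, as $n\to\infty$,*

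$$
d_{\rm TV}(\mathbb M_{n,x_n},\tilde{\mathbb M}_{n,x_n})\longrightarrow
\begin{cases}0,&\text{if }\ \bar G_0(x_n)^2\log n\to0,\\[2pt]1,&\text{if }\ \bar G_0(x_n)^2\log n\to\infty.\end{cases}
$$

Here $n$ counts the exceedances themselves, so the logarithm is not caused by the rarity of large observations.

## 4 Illustrations

*Example 1 (Pareto centering)* Let $\bar G_0(x)=x^{-\alpha}$ for $x\ge1$, and let $\beta\ne\tilde\beta$. Taking $h(t)=t^{-\gamma/\alpha}$ with $\gamma>0$ shows that an error $O\{\exp(-x^\gamma)\}$ is attainable if and only if $\gamma<2\alpha$. In particular, the tails can be made proportional up to an exponentially small error if and only if $\alpha>1/2$. The critical level in Theorem 2 is of order $(\log n)^{1/(2\alpha)}$.

*Example 2 (Equal expected weights)* The sticks $\mathsf{Be}(1/4,j/4)$, $\mathsf{Be}(1/2,j/2)$ and $\mathsf{Be}(1,j)$ all have $\sigma=1/2$ and $\mathrm E(\pi_j)=1/\{j(j+1)\}$. The second gives $\mathrm{PYP}(1/2,0,P_0)$. By (2.2), the thinned weights are overdispersed in the first case and underdispersed in the third. Taking $h(t)=t^{-2}|\log t|^{-r}$ near zero shows that any two of these processes can be coupled as in (1.4) when $r>1$, and that no two can when $r\le1$.

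## 5 Closing remarks

Within the class (1.2), transport is much more accurate than is needed for asymptotic envelopes. The choice $h(t)=1/t$ already makes $\bar G$ asymptotic to a multiple of a Pitman–Yor tail. The method reaches its limit only when $h(t)$ is about $t^{-2}$.

Our results have some restrictions. The map $T$ comes from an existence argument and is not explicit, unlike the stick-by-stick maps of Gil-Leyva et al. (2026). We do not treat $\sigma=0$ in (1.2), or dependent sticks. Theorem 2 also leaves open the limit when $\bar G_0(x_n)^2\log n$ tends to a positive constant.

## Appendix

### Appendix A. Auxiliary lemmata

Below, $C$ denotes a finite constant that may change from line to line. Put $\ell_j=\log j$ and $w(v)=\min(1,e^{2v})$, so that $w(v+d)\le e^{2|d|}w(v)$. Splitting the sum at $j=e^x$ gives

$$
\sum_jj^{-p}w(x-\ell_j)\le C_p\,e^{(1-p)x},\qquad x\ge0,\quad0\le p<1. \tag{A.1}
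$$

If $\psi$ has an integrable derivative, comparison with $\int_0^n\psi(\log s-k)\,\mathrm ds$ on unit intervals gives

$$
\Big|\sum_{j\le n}\psi(\ell_j-k)-e^k\int_{-\infty}^{\ell_n-k}\psi(x)e^x\,\mathrm dx\Big|\le\int|\psi'|. \tag{A.2}
$$

This extends to $n=\infty$ when $\int|\psi(x)|e^x\,\mathrm dx<\infty$.

Under $\mathbb Q$, the $V_j$ are independent copies of a variable $V$ with $\mathrm E(e^{-V})=1$ and density

$$
f(v)=\frac{a^a}{\sigma\Gamma(a)}\,y^ae^{-ay},\qquad y=\{\mathrm E(Y_1^\sigma)\}^{1/\sigma}e^{-v/\sigma}. \tag{A.3}
$$

Hence $f'=(a/\sigma)(y-1)f$. The functions $f,f',f''$ are integrable and bounded in modulus by $Cw$, and $\mathbb Q(V\le v)\le Cw(v)$.

**Lemma 1** *Let $D_j^{\rm L}=-(1-\sigma)\sum_{i>j}(Y_i-1)/i$. Under $\mathbb Q$, the series defining $D_j$ and $D_j^{\rm L}$ converge almost surely, and for every $p\ge1$,*

$$
\|D_j-D_j^{\rm L}\|_p\le C_p/j,\qquad\|D_j\|_p+\|D_j^{\rm L}\|_p\le C_pj^{-1/2},\qquad\mathrm E\,e^{p|D_j|}\le C_p .
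$$

*Moreover, almost surely,*

$$
D_j=O(j^{-3/8}),\qquad D_j-D_j^{\rm L}=O(j^{-3/4}),\qquad X_j=O(\log j),\qquad\liminf_j\frac{X_j}{\log j}\ge1 .
$$

*Proof* The terms of $D_j^{\rm L}$ are independent and centered, with summable variances. Also $\sigma\rho=1-\sigma$ and $|\eta_i-\rho(Y_i-1)/i|\le C(1+Y_i^2)/i^2$. This gives convergence. The first two bounds follow from the Minkowski and Marcinkiewicz–Zygmund inequalities. By Taylor's formula,

$$
\mathrm E\,e^{q\eta_i}=1+O(i^{-2})\qquad\text{for each }q\in\mathbb R, \tag{A.4}
$$

and Fatou's lemma gives the third bound.

The almost sure statements follow from the Borel–Cantelli lemma with $p$ large. For the last two, note that the right tail of $V$ decays exponentially and its left tail decays faster than any exponential. □

The next lemma collects two known results. Part (a) is the exact coupling theorem (Goldstein 1979; Thorisson 2000, Chapter 4), and part (b) is due to Komlós et al. (1976).

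**Lemma 2**

(a) *If the laws of two random sequences in a Polish space agree on the tail $\sigma$-field, the sequences can be coupled so that, almost surely, they coincide from some index on.*

(b) *Let $Z_i$ be i.i.d. with mean zero, variance one, and a moment generating function that is finite near zero. On an extended probability space there are i.i.d. standard normal $\zeta_i$ with $\sum_{i\le n}(Z_i-\zeta_i)=O(\log n)$ almost surely.*

We also use a standard fact on Poisson processes. Let $g\ge-1$ be bounded and vanish off a set of finite $\mu$-measure. For a configuration $\omega$, put

$$
\mathcal E_g(\omega)=e^{-\int g\,\mathrm d\mu}\prod_{z\in\omega}\{1+g(z)\}.
$$

Then $\mathcal E_g$ is the density of $\Pi_{(1+g)\mu}$ with respect to $\Pi_\mu$, and

$$
\int\mathcal E_{g_1}\mathcal E_{g_2}\,\mathrm d\Pi_\mu=e^{\langle g_1,g_2\rangle},\qquad\langle g_1,g_2\rangle=\int g_1g_2\,\mathrm d\mu. \tag{A.5}
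$$

The following proof combines (A.5) with the classical Segal–Bargmann representation by complex Gaussian variables (Bargmann 1961). Han and Niles-Weed (2024) obtain related spectral $\chi^2$ bounds for permutation mixtures.

**Lemma 3** *Let $\mu$ be a $\sigma$-finite measure on a standard Borel space. Let $N_1,N_2,\dots$ be independent point processes, each with at most one point, with intensities $p_j\mu$, where $\sum_jp_j=1$. Put $K_{ij}=\langle p_i,p_j\rangle$. If*

$$
\sup_j\,jK_{jj}<\infty\qquad\text{and}\qquad\sum_{i,j}K_{ij}^2\le2^{-10},
$$

*then the law of $\sum_jN_j$ is absolutely continuous with respect to $\Pi_\mu$.*

*Proof* Let $\mathcal Z_1,\mathcal Z_2$ be independent isonormal Gaussian processes on real $L^2(\mu)$. Put

$$
\mathcal Z=(\mathcal Z_1+\mathrm i\mathcal Z_2)/\sqrt2,\qquad z_j=\mathcal Z(p_j),\qquad\Psi_n=\prod_{j\le n}(1+z_j)e^{-z_j}.
$$

We have $\mathrm E\exp\{\mathcal Z(g_1)+\overline{\mathcal Z(g)}\}=e^{\langle g_1,g\rangle}$. Take $g_1=\sum_{j\le n}s_jp_j$ and apply $\prod_{j\le n}(1+\partial/\partial s_j)$ at $s_j=-1$. This gives

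$$
\mathrm E\big\{\Psi_n\,e^{\overline{\mathcal Z(g)}}\big\}=\prod_{j\le n}(1+\langle p_j,g\rangle)\,e^{-\langle p_j,g\rangle}.
$$

Suppose that $-1\le g\le0$ and that $g$ vanishes off a set of finite measure. Then the right side tends to $\mathrm E\,\mathcal E_g(\sum_jN_j)$.

Let $\Phi=\sum_kc_k\mathcal E_{g_k}$ be a finite real combination with such $g_k$. By (A.5), its norm in $L^2(\Pi_\mu)$ equals the $L^2$ norm of $\sum_kc_ke^{\overline{\mathcal Z(g_k)}}$. The Cauchy–Schwarz inequality yields

$$
\Big|\mathrm E\,\Phi\Big(\sum_jN_j\Big)\Big|\le\sup_n\|\Psi_n\|_2\ \|\Phi\|_{L^2(\Pi_\mu)}. \tag{A.6}
$$

These $\Phi$ form an algebra of bounded functions that contains the constants and generates the $\sigma$-field. They are therefore dense in $L^2$ of the sum of the two laws. If the supremum is finite, (A.6) extends to indicators and proves the lemma.

It remains to bound $\|\Psi_n\|_2$. For complex $z$,

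$$
|(1+z)e^{-z}|^2\le\exp\{-\operatorname{Re}z^2+4|z|^2\min(1,|z|)\}.
$$

For $|z|\le1/2$ this follows from the series of $\log(1+z)$. Otherwise, use that the left side is at most $e^{|z|^2}$. Hence

$$
\|\Psi_n\|_2^4\le\mathrm E\exp\Big(-2\sum_{j\le n}\operatorname{Re}z_j^2\Big)\ \mathrm E\exp\Big\{8\sum_{j\le n}|z_j|^2\min(1,|z_j|)\Big\}. \tag{A.7}
$$

The matrix $K_n=(K_{ij})_{i,j\le n}$ has Hilbert–Schmidt norm, and hence operator norm, at most $1/32$. The first factor in (A.7) equals $\det(I-4K_n^2)^{-1/2}\le\exp(4\operatorname{tr}K_n^2)$, which is bounded.

For the second factor, diagonalization and the bound $(1-s)^{-1}\le e^{2s}$ on $[0,1/2]$ give

$$
\mathrm E\exp\Big(16\sum_{j\le n}c_j|z_j|^2\Big)\le\exp\Big(32\sum_{j\le n}c_jK_{jj}\Big),\qquad0\le c_j\le1. \tag{A.8}
$$

Let $J$ be the largest $j\le n$ with $|z_j|>j^{-1/4}$, and let $J=0$ if there is none. Since $|z_r|^2$ is exponential with mean $K_{rr}\le C/r$, we have $\mathbb P(J=r)\le\exp(-r^{1/2}/C)$.

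On $\{J=r\}$ we have $\min(1,|z_j|)\le c_j$, where $c_j=1$ for $j\le r$ and $c_j=j^{-1/4}$ for $j>r$. For these weights, $\sum_jc_jK_{jj}\le C+C\log(1+r)$. By (A.8) and Cauchy–Schwarz, the second factor in (A.7) is at most

$$
\sum_{r\ge0}C(1+r)^C\exp(-r^{1/2}/C)<\infty,
$$

uniformly in $n$. □

The last lemma is deterministic. It shows that $N_g$ is stable under small changes of the atoms.

**Lemma 4** *For $g\in\mathcal G$ there is a constant $C_g$ with the following property. Let $c>0$, and suppose that $|P\{z\}/c-\tilde P\{z\}|\le\delta$ whenever $\bar G_0(z)<t$. Put $s=\sigma\log(c\tilde W/W)$. If $\delta e^{k/\sigma}\le\tilde W/C_g$, then*

$$
|\tilde N_g(t,k)-N_g(t,k-s)|\le C_g\,\delta\,e^{2k/\sigma}/\tilde W^2 .
$$

*Proof* The function $\gamma(y)=g(-\sigma\log y)$, with $\gamma(0)=0$, is Lipschitz and vanishes on some $[0,y_0]$ with $y_0>0$. Put $b=e^{k/\sigma}/\tilde W$. By (2.1),

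$$
\tilde N_g(t,k)=\sum_z\gamma(b\tilde P\{z\}),\qquad N_g(t,k-s)=\sum_z\gamma(bP\{z\}/c),
$$

where both sums run over $z$ with $\bar G_0(z)<t$. If $b\delta\le y_0/2$, a point $z$ contributes to either sum only if $b\tilde P\{z\}\ge y_0/2$. There are at most $2b/y_0$ such points, and at each of them the two terms differ by at most $\mathrm{Lip}(\gamma)\,b\delta$. □

### Appendix B. Proofs on thinned weights

#### Proof of Proposition 1

Write $\nu_j/(1-\nu_j)$ as a ratio $\gamma_{a_j}/\gamma_{b_j}$ of independent standard gamma variables. Given $\gamma_{b_j}$, the variable $Y_j$ is gamma with shape $a_j$ and rate $\rho\gamma_{b_j}/j$.

The squared Hellinger distance from a gamma law to the gamma law with parameters $(a,a)$ is at most $C$ times the squared distance between the parameters. Indeed, it is bounded, it is smooth in the parameters, and it attains its minimum value zero at $(a,a)$. By convexity, the squared Hellinger distance for $Y_j$ is at most

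$$
C\{(a_j-a)^2+(\rho b_j/j-a)^2+\rho^2b_j/j^2\}.
$$

Since $\rho\beta\sigma=a$, this is summable by (1.2). All factors have positive densities on $(0,\infty)$, so the product laws are equivalent by the theorem of Kakutani (1948).

Next, $\prod_{i=2}^j(1+\rho Y_i/i)=j^\rho e^{(D_j-D_1)/\sigma}$ and $1+\rho=1/\sigma$. Thus

$$
\pi_j=\frac{\rho Y_j}j\prod_{i\le j}\Big(1+\frac{\rho Y_i}i\Big)^{-1}=\rho(1-\nu_1)e^{D_1/\sigma}\,Y_j\,j^{-1/\sigma}e^{-D_j/\sigma}.
$$

This is (2.1), with $W=\rho(1-\nu_1)\{e^{D_1}\mathrm E_{\mathbb Q}(Y_1^\sigma)\}^{1/\sigma}$. The same formula shows that $\prod_{i\le j}(1-\nu_i)\to0$, so the weights sum to one. □

#### Proof of Proposition 2

Let $\lambda=e^x\,\mathrm du\,\mathrm dx$ on $A_0$. By Kolmogorov's zero–one law, remote events are trivial under $\Pi_\lambda$. By Proposition 1, it suffices to fix a remote event $B$ with $\Pi_\lambda(B)=0$ and to prove that $\mathbb Q(N\in B)=0$. Membership of $B$ is unaffected by changing finitely many points, or by restricting to any $A_m$.

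We work under $\mathbb Q$. Step 1 treats a Poisson process whose intensity is driven by $(D_j)$. Step 2 replaces it by a process with one point for each $j$. Step 3 restores the dependence between $(D_j)$ and $(V_j)$.

*Step 1 (Random intensity).* Put $\Lambda(x)=\sum_jf(x-\ell_j-D_j)$, and let $\Pi_\Lambda$ be the Poisson law with intensity $\Lambda(x)\,\mathrm du\,\mathrm dx$. We show that $\Pi_\Lambda(B)=0$ almost surely.

Apply Lemma 2(b) to $a^{1/2}(Y_i-1)$, and set $D_j^{\rm G}=-(1-\sigma)a^{-1/2}\sum_{i>j}\zeta_i/i$. Summation by parts gives $D_j^{\rm L}-D_j^{\rm G}=O(j^{-1}\log j)$. By Lemma 1, $D_j-D_j^{\rm G}=O(j^{-3/4})$ and $D_j^{\rm G}=O(j^{-3/8})$. Taylor's formula gives, uniformly in $v$,

$$
f(v-D_j)=f(v)-D_j^{\rm G}f'(v)+O(j^{-3/4})\,w(v).
$$

Sum over $j$, using (A.1), (A.2) and $\mathrm E(e^{-V})=1$. Almost surely, for $x\ge0$,

$$
\Lambda(x)=e^x+e^{x/2}Z(x)+O(e^{x/4}),\qquad Z(x):=-e^{-x/2}\sum_jD_j^{\rm G}f'(x-\ell_j)=O(e^{x/8}). \tag{B.1}
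$$

The process $Z$ is continuous, centered and Gaussian. Since $\mathrm E(D_i^{\rm G}D_j^{\rm G})\le C/\max(i,j)\le Ci^{-1/4}j^{-3/4}$, (A.1) and symmetry give

$$
|\mathrm E\{Z(x)Z(y)\}|\le Ce^{-|x-y|/4}. \tag{B.2}
$$

Let $\Omega_m$ be the event that $|Z(x)|\le e^{x/2}/2$ for all $x\ge m$. These events increase to an event of probability one. On $\Omega_m$, let $\Pi_m^Z$ be the Poisson law on $A_m$ with intensity $(1+e^{-x/2}Z)\lambda$.

We apply the second moment method for mixtures (Ingster and Suslina 2003). Let $L_n$ be the density of the mixture $\mathrm E(\mathbb 1_{\Omega_m}\Pi_m^Z)$ with respect to $\Pi_\lambda$, on configurations restricted to $A_m\setminus A_n$. If $Z^*$ is an independent copy of $Z$, then (A.5) gives

$$
\int L_n^2\,\mathrm d\Pi_\lambda\le\mathrm E\exp\int_m^n\tau(x)Z(x)Z^*(x)\,\mathrm dx .
$$

Let $r_i$ be the eigenvalues of the covariance operator of $\tau^{1/2}Z$ on $L^2[m,n]$. By (B.2),

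$$
\sum_ir_i^2\le C\int_m^n\!\!\int_m^n\tau(x)\tau(y)e^{-|x-y|/2}\,\mathrm dx\,\mathrm dy\le C\int_m^\infty\tau^2 .
$$

For large $m$ this is at most $1/2$, and the expectation above equals $\prod_i(1-r_i^2)^{-1/2}\le e^{1/2}$. The martingale $(L_n)$ is then bounded in $L^2$, so the mixture is absolutely continuous with respect to $\Pi_\lambda$ on $A_m$. Hence, for all large $m$, $\Pi_m^Z(B)=0$ almost surely on $\Omega_m$.

Finally, on $\Omega_m$, (B.1) gives

$$
\int_m^\infty\frac{\{\Lambda(x)-e^x-e^{x/2}Z(x)\}^2}{e^x+e^{x/2}Z(x)}\,\mathrm dx<\infty .
$$

By (A.5) and the same martingale argument, $\Pi_\Lambda\ll\Pi_m^Z$ on $A_m$. Thus $\Pi_\Lambda(B)=0$ almost surely.

*Step 2 (One point per index).* Fix a realization $(d_j)$ of $(D_j)$ that is bounded and satisfies $\Lambda(x)\sim e^x$ and $\Pi_\Lambda(B)=0$. Constants in this step may depend on it.

Consider the independent points $(U_j,\ell_j+V_j+d_j)$, restricted to $A_m$. They fit Lemma 3 with $\mu=\Lambda(x)\,\mathrm du\,\mathrm dx$ and $p_j=f_j/\Lambda$, where $f_j(x)=f(x-\ell_j-d_j)\le Cw(x-\ell_j)$. First,

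$$
K_{jj}\le C\int e^{-x}w(x-\ell_j)^2\,\mathrm dx\le C/j.
$$

Next, by (A.1),

$$
R(x,y):=\frac{\sum_jf_j(x)f_j(y)}{\{\Lambda(x)\Lambda(y)\}^{1/2}}\le Ce^{-(x+y)/2}e^{\min(x,y)}=Ce^{-|x-y|/2}.
$$

It follows that

$$
\sum_{i,j}K_{ij}^2=\int_m^\infty\!\!\int_m^\infty\tau(x)\tau(y)R(x,y)^2\,\mathrm dx\,\mathrm dy\le C\int_m^\infty\tau^2 .
$$

Lemma 3 therefore applies for large $m$. Integrating over $(d_j)$, we obtain

$$
\mathbb Q(N^*\in B)=0,\qquad N^*=\sum_j\delta_{(U_j,\ \ell_j+V_j+D_j^*)}, \tag{B.3}
$$

where $(D_j^*)$ is built from an independent copy $(Y_j^*)$ of $(Y_j)$.

*Step 3 (Dependence).* Put $\tau_j=\tau(\ell_j/2)$ and $\mathcal J=\{j:U_j<\tau_j\}$. In both $N$ and $N^*$, the second coordinate of the $j$th point eventually exceeds $\ell_j/2$. Hence only finitely many indices outside $\mathcal J$ give points of $A_0$, and we may discard all indices outside $\mathcal J$.

Let $Y_i^\circ=Y_i^*$ for $i\in\mathcal J$ and $Y_i^\circ=Y_i$ otherwise. Build $\eta_i^\circ$ and $D_j^\circ$ from this sequence. Given $(U_j)$, the sequence $(Y_i^\circ)$ is i.i.d. and independent of $(V_j)_{j\in\mathcal J}$. So (B.3) shows that

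$$
\sum_{j\in\mathcal J}\delta_{(U_j,\ \ell_j+D_j^\circ+V_j)}\notin B\quad\text{a.s.} \tag{B.4}
$$

On the other hand,

$$
X_j=\ell_j+D_j^\circ+(V_j+\epsilon_j),\qquad\epsilon_j=-\sigma\sum_{i>j,\ i\in\mathcal J}(\eta_i-\eta_i^\circ).
$$

Let $\mathcal F$ be generated by $(U_j)$ and $(Y_j^\circ)$. By (B.4), it is enough to show that, given $\mathcal F$, the law of $(V_j+\epsilon_j)_{j\in\mathcal J}$ almost surely has finite relative entropy with respect to $f^{\otimes\mathcal J}$.

By (A.3), the relative entropy of $V+s$ with respect to $V$ is $a(e^{-s/\sigma}-1+s/\sigma)$. Let $\epsilon_j^n$ be the sum defining $\epsilon_j$, restricted to $i\le n$. Given $\mathcal F$, it is a function of $(V_i)_{i\in\mathcal J,\,j<i\le n}$. By downward induction, it is also a function of the shifted variables $V_i+\epsilon_i^n$ with the same indices. The chain rule, applied in decreasing order of $j$, shows that the expected conditional relative entropy of $(V_j+\epsilon_j^n)_{j\in\mathcal J}$ is

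$$
a\sum_j\tau_j\,\mathrm E\big(e^{-\epsilon_j^n/\sigma}-1+\epsilon_j^n/\sigma\big). \tag{B.5}
$$

Here we used that $\epsilon_j^n$ is independent of $U_j$.

Now $\mathrm E(\epsilon_j^n)=0$. By (A.4) and the monotonicity of $(\tau_i)$,

$$
\mathrm E\,e^{-\epsilon_j^n/\sigma}=\prod_{j<i\le n}\big\{1+\tau_i(\mathrm Ee^{\eta_i}\,\mathrm Ee^{-\eta_i}-1)\big\}\le1+C\tau_j/j .
$$

Thus (B.5) is at most $C\sum_j\tau_j^2/j\le C(1+\int_0^\infty\tau^2)$, uniformly in $n$. Since $\epsilon_j^n\to\epsilon_j$ almost surely, lower semicontinuity of relative entropy under weak convergence and Fatou's lemma finish the proof. □

#### Proof of Proposition 3

We work under $\mathbb Q$. By Proposition 1, a family of random variables that is tight under $\mathbb Q$ is also tight under the original law. Constants below do not depend on $t$, $k$ or $m$.

(a) Write $x_j=\ell_j-k$, $w_j=w(-x_j)$ and $\mathbb 1_j=\mathbb 1_{\{U_j<t\}}$. The functions $g,g',g''$ are bounded and vanish near $+\infty$, so

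$$
\mathrm E|g^{(r)}(x+V)|^p\le C_p\,w(-x),\qquad r=0,1,2,\quad p\ge1.
$$

The derivatives $\varphi'$ and $\varphi''$ are integrable. Define

$$
\chi(x)=\int_{-\infty}^xe^{y-x}\varphi'(y)\,\mathrm dy .
$$

Then $\chi(x)^2\le Cw(-x)$, and $\chi'=\varphi'-\chi$ is integrable.

We linearize $N_g(t,k)=\sum_j\mathbb 1_jg(x_j+V_j+D_j)$ by four estimates.

(i) The variable $V_j$ is independent of $(D_j,D_j^{\rm L})$. Taylor's formula and Lemma 1 give

$$
\mathrm E\big|g(x_j+V_j+D_j)-g(x_j+V_j)-D_j^{\rm L}g'(x_j+V_j)\big|\le Cw_j\,\mathrm E\big(D_j^2e^{2|D_j|}+|D_j-D_j^{\rm L}|\big)\le Cw_j/j .
$$

By (A.1) with $p=3/4$, $\sum_jw_j/j\le Ce^{k/4}$.

(ii) The variables $D_j^{\rm L}\{\mathbb 1_jg'(x_j+V_j)-t\varphi'(x_j)\}$ are orthogonal, because the factor in braces is centered and independent of $(U_i,Y_i)_{i>j}$. Their second moments sum to at most $C\sum_jw_j/j\le Ce^{k/4}$.

(iii) By (A.2), $i^{-1}\sum_{j<i}\varphi'(x_j)=\chi(x_i)+O(1/i)$. Exchanging the order of summation in $L^2$ gives

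$$
\Big\|\sum_jD_j^{\rm L}\varphi'(x_j)+(1-\sigma)\sum_i\chi(x_i)(Y_i-1)\Big\|_2\le C.
$$

(iv) By (A.2) and $\mathrm E(e^{-V})=1$, $\sum_j\varphi(x_j)=e^kI_1(g)+O(1)$.

Together, these estimates give $S_g(t,k)=M+R$, where $\mathrm E|R|\le Ce^{-k/4}$ and

$$
M=\sum_j\Delta_j,\qquad\Delta_j=e^{-k/2}\big\{\mathbb 1_jg(x_j+V_j)-t\varphi(x_j)-(1-\sigma)t\chi(x_j)(Y_j-1)\big\}.
$$

The $\Delta_j$ are independent and centered, with

$$
\mathrm E(\Delta_j^2)\le Cte^{-k}w_j,\qquad\mathrm E(\Delta_j^4)\le Ce^{-2k}w_j. \tag{B.6}
$$

By (A.1), $\mathrm E(M^2)\le C$, which proves (a).

(b) We first compute $\mathrm E(M^2)$. The identity $f'=(a/\sigma)(y-1)f$ and integration by parts give

$$
\mathrm E\{g(x+V_1)(Y_1-1)\}=-(\sigma/a)\varphi'(x).
$$

Since $\operatorname{Var}(Y_1)=1/a$,

$$
e^k\,\mathrm E(\Delta_j^2)=t\,\mathrm E\{g(x_j+V)^2\}+t^2\psi(x_j),\qquad\psi=-\varphi^2+\frac{(1-\sigma)^2}a\chi^2+\frac{2\sigma(1-\sigma)}a\chi\varphi'.
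$$

From $\chi'=\varphi'-\chi$ we get

$$
(\chi^2e^x)'=(2\chi\varphi'-\chi^2)e^x,\qquad\{(\varphi-\chi)^2e^x\}'=(\varphi^2-\chi^2)e^x .
$$

Both differentiated functions vanish at $\pm\infty$, so $\int2\chi\varphi'e^x=\int\chi^2e^x=\int\varphi^2e^x$. Therefore

$$
\int\psi(x)e^x\,\mathrm dx=\Big(\frac{1-\sigma}a-1\Big)\int\varphi(x)^2e^x\,\mathrm dx=\Theta_\beta(g).
$$

The functions $\psi$ and $\mathrm E\{g(\cdot+V)^2\}$ have integrable derivatives, so (A.2) yields

$$
\mathrm E(M^2)=tI_2(g)+t^2\Theta_\beta(g)+O(e^{-k}). \tag{B.7}
$$

Now write $M_k$, $R_k$ and $\Delta_{kj}$ for these variables at $(t_k,k)$. By independence over $j$,

$$
\operatorname{Cov}(M_k^2,M_l^2)\le2\{\mathrm E(M_kM_l)\}^2+\sum_j\mathrm E(\Delta_{kj}^2\Delta_{lj}^2).
$$

By (B.6) and Cauchy–Schwarz, the last sum is at most $Ce^{-(k+l)/2}$. For $k\le l$, (B.6) also gives

$$
|\mathrm E(M_kM_l)|\le C(t_kt_l)^{1/2}e^{-(k+l)/2}\sum_j\min\Big(1,\frac{e^k}j\Big)\min\Big(1,\frac{e^l}j\Big)\le C(t_kt_l)^{1/2}(1+l-k)e^{-(l-k)/2}.
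$$

Hence

$$
\operatorname{Var}\Big(\sum_{k\le m}M_k^2\Big)\le C\Big(1+\sum_{k\le m}t_k^2\Big). \tag{B.8}
$$

Finally,

$$
\mathrm E\Big[\Big\{\sum_{k\le m}|S_g(t_k,k)^2-M_k^2|\Big\}^{1/2}\Big]\le\sum_{k\le m}\big\{(2\,\mathrm E|M_k|\,\mathrm E|R_k|)^{1/2}+\mathrm E|R_k|\big\}\le C .
$$

Part (b) follows from this bound, (B.7), (B.8), and the Markov and Chebyshev inequalities.

(c) For smooth $g$ with compact support, let $\hat g(\omega)=\int g(x)e^{(1/2+\mathrm i\omega)x}\,\mathrm dx$. The same transform of $\varphi$ is $\hat g(\omega)\,\mathrm E\,e^{-(1/2+\mathrm i\omega)V}$. By Plancherel's theorem,

$$
\Theta_\beta(g)=\frac1{2\pi}\int|\hat g(\omega)|^2s_\beta(\omega)\,\mathrm d\omega,\qquad s_\beta(\omega)=\Big(\frac1\beta-1\Big)\frac{|\Gamma(a+\sigma/2+\mathrm i\sigma\omega)|^2}{\Gamma(a)\Gamma(a+\sigma)}.
$$

Each $s_\beta$ is bounded, even and continuous, and $s_1=0$. For $\beta\ne1$, Stirling's formula shows that $s_\beta(\omega)$ is asymptotic to a nonzero multiple of $|\omega|^{2a+\sigma-1}e^{-\pi\sigma|\omega|}$. Since $a=\beta(1-\sigma)$, distinct values of $\beta$ give distinct functions $s_\beta$. They therefore give distinct bounded quadratic forms on real $L^2(\mathbb R)$. The functions $g(x)e^{x/2}$ are dense in that space, which proves (c). □

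### Appendix C. Proofs of main results

For $q>0$, let $\tau_q(x)$ be the Lebesgue measure of $\{t\in(0,1]:h(t)>qx\}$. This set is either empty or an interval with left endpoint zero. Hence $\tau_q(x)^2=\int_0^12t\,\mathbb 1_{\{h(t)>qx\}}\,\mathrm dt$, and

$$
\int_0^\infty\tau_q(x)^2\,\mathrm dx=\frac2q\int_0^1t\,h(t)\,\mathrm dt. \tag{C.1}
$$

For the lower bounds, fix a nonincreasing $g_0\in\mathcal G$ that is not identically zero. Then $I_1(g_0)>0$, and $N_{g_0}(t,k)$ is nondecreasing in $k$. Fix also $g_1\in\mathcal G$ with

$$
\Theta:=\Theta_\beta(g_1)-\Theta_{\tilde\beta}(g_1)\ne0,
$$

which exists by Proposition 3(c).

#### Proof of Theorem 1

(a) Take $q=(1-\sigma)/(2\sigma)$, so that $1/\sigma=1+2q$, and let $\tau=\tau_q$. By (C.1) and Proposition 2, $N$ and $\tilde N$ agree in law on remote events. Apply Lemma 2(a) to their restrictions to the strips $A_m\setminus A_{m+1}$. This gives a coupling in which $N=\tilde N$ on $A_m$, for some finite random $m$. Regular conditional distributions extend it to a coupling of all the sticks and atoms.

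Let $t=\bar G_0(x)$. By Lemma 1, only finitely many points of either process have second coordinate below $m$. For large $x$, none of them has first coordinate below $t$. For such $x$, a point with $U_j<t$ and $qX_j<h(t)$ lies in $A_m$, because $\tau(X_j)\ge t$. It is therefore also a point of $\tilde N$. The same holds with the two processes exchanged. By (2.1),

$$
\begin{aligned}
\Big|\frac PW-\frac{\tilde P}{\tilde W}\Big|\{(x,\infty)\}&\le\sum_je^{-X_j/\sigma}\mathbb 1_{\{qX_j\ge h(t)\}}+\sum_je^{-\tilde X_j/\sigma}\mathbb 1_{\{q\tilde X_j\ge h(t)\}}\\
&\le e^{-h(t)}\sum_j\big\{e^{-(1+q)X_j}+e^{-(1+q)\tilde X_j}\big\}.
\end{aligned}
$$

The last series converges by Lemma 1. This proves the bound for the coupling, with $\kappa=W/\tilde W$.

It remains to turn the coupling into a map. By the standard randomization of probability kernels, there is a measurable $F$ with $(P,F(P,\vartheta))\overset d=(P,(\tilde P,\kappa))$ whenever $\vartheta$ is uniform and independent of $P$.

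Let $\xi_*$ be the location of the largest atom of $P$, which is almost surely unique. The variable $\bar G_0(\xi_*)$ is uniform, and it is independent of the ranked weights and of the other locations. Split its binary digits into two independent uniforms $\vartheta_1$ and $\vartheta_2$. Let $\hat P$ be obtained from $P$ by moving that atom to $\bar G_0^{-1}(\vartheta_1)$.

Then $\hat P$ has the law of $P$, is independent of $\vartheta_2$, and agrees with $P$ beyond a finite level. Setting $(T(P),\kappa)=F(\hat P,\vartheta_2)$ proves (a).

(b) Fix a coupling and put $t_k=\tau_{2/\sigma}(k)$. Then $t_k\downarrow0$, and $\sum_kt_k^2=\infty$ by (C.1). In particular, the set $\mathcal K=\{k:t_k\ge1/k\}$ is infinite.

We record two almost sure facts. First, Propositions 1 and 3(a) and the Borel–Cantelli lemma give

$$
|S_g(t_k,k+r)|+|\tilde S_g(t_k,k+r)|=O(k^2)\qquad\text{for }g\in\{g_0,g_1\}\text{ and all rational }r. \tag{C.2}
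$$

Second, Proposition 3(b) gives

$$
\frac{\sum_{k\le m}\{S_{g_1}(t_k,k)^2-\tilde S_{g_1}(t_k,k)^2\}}{\sum_{k\le m}t_k^2}\longrightarrow\Theta\ne0 \tag{C.3}
$$

in probability, and hence almost surely along a deterministic subsequence.

Fix an outcome for which both facts hold. Suppose that $\bar G(x)-c\bar H(x)=O(\exp[-h\{\bar G_0(x)\}])$ for some $c>0$.

If $\bar G_0(z)<t_k$, then by continuity $\bar G_0(x)<t_k$ for all $x$ near $z$, and so $h\{\bar G_0(x)\}>2k/\sigma$ there. Taking jumps at $z$ gives $|P\{z\}/c-\tilde P\{z\}|=O(e^{-2k/\sigma})$ as $k\to\infty$, uniformly over such $z$. By Lemma 4, there is a real $s$ such that

$$
\tilde N_g(t_k,k)=N_g(t_k,k-s)+O(1),\qquad g\in\{g_0,g_1\}. \tag{C.4}
$$

We claim that $s=0$. By (C.2), as $k\to\infty$ in $\mathcal K$,

$$
\frac{N_{g_0}(t_k,k+r)}{t_ke^kI_1(g_0)}\longrightarrow e^r
$$

for rational $r$, and then for all real $r$ by monotonicity. The same holds for $\tilde N_{g_0}$. So (C.4) forces $e^{-s}=1$.

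With $s=0$, (C.4) gives $\tilde S_{g_1}(t_k,k)-S_{g_1}(t_k,k)=O(e^{-k/2})$. By (C.2), the numerator in (C.3) is then bounded, while the denominator diverges. This contradicts (C.3). □

#### Proof of Corollary 1

If $\beta\ne\tilde\beta$, apply Theorem 1(b) with $h(t)=t^{-2}$.

If $\beta=\tilde\beta$, the laws of $(Y_j)$ and $(\tilde Y_j)$ are equivalent to the same product law, so they agree on the tail $\sigma$-field. By Lemma 2(a), we can arrange that $\nu_j=\tilde\nu_j$ for all $j\ge J$, with $J$ finite. Use the same atoms for both measures, independently of the sticks. Then $\pi_j/\tilde\pi_j$ is constant for $j\ge J$, and $\bar G/\bar H$ is constant beyond $\max_{j<J}\xi_j$. □

#### Proof of Corollary 2

Theorem 1 gives sufficiency. It also gives necessity for Pitman–Yor processes with discount $\sigma$. It remains to exclude a discount $\tilde\sigma\ne\sigma$ when the integral diverges.

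A Pitman–Yor tail with discount $\tilde\sigma$ satisfies $\log\bar H(x)/\log\bar G_0(x)\to1/\tilde\sigma$ almost surely, where $1/0=\infty$. This follows from the envelopes of Gil-Leyva et al. (2026, Theorem 1) and, for $\tilde\sigma=0$, from those of Doss and Sellke (1982). Applying it with discount $\sigma$, together with Theorem 1(a) for $h(t)=1/t$, shows that $\log\bar G(x)/\log\bar G_0(x)\to1/\sigma$.

Thus, when $\tilde\sigma\ne\sigma$,

$$
|\bar G(x)-c\bar H(x)|=\bar G_0(x)^{\min(1/\sigma,\,1/\tilde\sigma)+o(1)}\qquad\text{for every }c>0.
$$

A divergent integral forces $h(t)\ge1/t$ along a sequence $t\to0$. The difference above is therefore not $O(\exp[-h\{\bar G_0(x)\}])$. □

#### Proof of Theorem 2

Write $t_n=\bar G_0(x_n)$.

*Case 1 ($t_n^2\log n\to0$).* Put $h_n=2\log n+1/t_n$, so that $t_n^2h_n\to0$. Every subsequence has a further subsequence with $\sum_nt_n^2h_n<\infty$, and it suffices to prove convergence along the latter. Along it, define

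$$
h(t)=\sum_nh_n\mathbb 1_{\{t\le t_n\}}.
$$

This function is finite and nonincreasing, and $\int_0^1t\,h(t)\,\mathrm dt<\infty$. Take $\tilde P=T(P)$ from Theorem 1(a). Almost surely,

$$
d_{\rm TV}(P_{x_n},\tilde P_{x_n})\le\frac{|P-\kappa\tilde P|\{(x_n,\infty)\}}{\bar G(x_n)}=\frac{O(n^{-2}e^{-1/t_n})}{\bar G(x_n)}.
$$

With probability tending to one, some $j\le t_n^{-2}$ has $U_j<t_n$. Since $X_j=O(\log j)$, (2.1) shows that $\bar G(x_n)\ge e^{-1/t_n}$ with probability tending to one. Hence

$$
d_{\rm TV}(\mathbb M_{n,x_n},\tilde{\mathbb M}_{n,x_n})\le\mathrm E\min\{1,\ n\,d_{\rm TV}(P_{x_n},\tilde P_{x_n})\}\longrightarrow0 .
$$

*Case 2 ($t_n^2\log n\to\infty$).* For each $n$, couple the two samples maximally, and extend the coupling to the underlying sticks and atoms. Let $\mathcal A_n$ be the event that the samples coincide. Its probability is one minus the total variation distance, so we must show that it tends to zero. We say that a statement holds *on most of $\mathcal A_n$* if it fails on a subset of $\mathcal A_n$ of probability $o(1)$.

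Put

$$
t=t_n,\qquad m=\lfloor\sigma^2(\log n)/25\rfloor,\qquad m^*=4m/\sigma,\qquad\varepsilon=e^{-m/\sigma}=e^{-m^*/4}.
$$

Then $mt^2\to\infty$ and $n^{-1/3}e^{2m^*/\sigma}\to0$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each sample. On most of $\mathcal A_n$, the masses that $P_{x_n}$ and $\tilde P_{x_n}$ give to any point differ by at most $n^{-1/3}$. Lemma 4 then applies with $\delta=n^{-1/3}$ and $c=\bar G(x_n)/\bar H(x_n)$. The law of $\tilde W$ does not depend on $n$, so on most of $\mathcal A_n$,

$$
\sup_{0\le k\le m^*}|\tilde N_g(t,k)-N_g(t,k-s)|\le1,\qquad g\in\{g_0,g_1\}, \tag{C.5}
$$

where $s=\sigma\log(c\tilde W/W)$.

We first bound $s$. By Proposition 3(a),

$$
N_{g_0}(t,m^*\pm\varepsilon)-\tilde N_{g_0}(t,m^*)=tI_1(g_0)e^{m^*}(e^{\pm\varepsilon}-1)+O_{\mathbb P}(e^{m^*/2}).
$$

The first term on the right has order $te^{3m^*/4}$. It dominates, because $t\ge m^{-1/2}$ eventually. Monotonicity and (C.5) give $|s|\le\varepsilon$ on most of $\mathcal A_n$.

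Suppose that $g_1$ vanishes on $[x^*,\infty)$. For $k\le m$ and $|s|\le\varepsilon$, only indices with $X_j\le m+x^*+1$ contribute to $N_{g_1}(t,k-s)$ or $N_{g_1}(t,k)$. The weights sum to one, so by (2.1) there are at most $Ce^{m/\sigma}/W$ such indices. Since $g_1$ is Lipschitz,

$$
|N_{g_1}(t,k-s)-N_{g_1}(t,k)|\le C/W .
$$

Write $S_k=S_{g_1}(t,k)$ and $\tilde S_k=\tilde S_{g_1}(t,k)$. Combining the last bound with (C.5), on most of $\mathcal A_n$,

$$
\Big|\sum_{k=1}^m(S_k^2-\tilde S_k^2)\Big|\le\Big(1+\frac CW\Big)\sum_{k=1}^me^{-k/2}(|S_k|+|\tilde S_k|).
$$

By Propositions 1 and 3(a), the right side is $O_{\mathbb P}(1)$. By Proposition 3(b), the left side equals $|\Theta|\,mt^2\{1+o_{\mathbb P}(1)\}$, which tends to infinity in probability. The inequality therefore has probability tending to zero, and so does $\mathcal A_n$. □

## References

Barbour AD (1988) Stein's method and Poisson process convergence. Journal of Applied Probability 25A:175–184

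Bargmann V (1961) On a Hilbert space of analytic functions and an associated integral transform, Part I. Communications on Pure and Applied Mathematics 14:187–214

Doss H, Sellke T (1982) The tails of probabilities chosen from a Dirichlet prior. The Annals of Statistics 10(4):1302–1305

Gil-Leyva MF, Palacios Ramirez V, de Carvalho M (2026) On the tails of Pitman–Yor random probability measures: Transport maps and stick-breaking constructions. Manuscript

Goldstein S (1979) Maximal coupling. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 46:193–204

Han Y, Niles-Weed J (2024) Approximate independence of permutation mixtures. arXiv:2408.09341

Ingster YI, Suslina IA (2003) Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York

Ishwaran H, James LF (2001) Gibbs sampling methods for stick-breaking priors. Journal of the American Statistical Association 96(453):161–173

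Kakutani S (1948) On equivalence of infinite product measures. Annals of Mathematics 49:214–224

Kallenberg O (1974) Path properties of processes with independent and interchangeable increments. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 28:257–271

Komlós J, Major P, Tusnády G (1976) An approximation of partial sums of independent RV's, and the sample DF. II. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 34:33–58

Palacios Ramirez V, de Carvalho M, Gutiérrez L (2025) Heavy-tailed NGG-mixture models. Bayesian Analysis 20:1315–1343

Pitman J, Yor M (1997) The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. The Annals of Probability 25(2):855–900

Roos B (2017) Refined total variation bounds in the multivariate and compound Poisson approximation. ALEA 14; arXiv:1509.04167

Thorisson H (2000) Coupling, Stationarity, and Regeneration. Springer, New York
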